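# A second law for cooperation on dynamic regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a large static network in which everyone has $k$ neighbors, weak selection favors cooperation under death–birth updating when the benefit-to-cost ratio $b/c$ exceeds about $k$. Under birth–death updating it never does. We ask how far these rules can be overturned by exogenous, continuous-time Markov switching among connected $k$-regular networks. For large $k$, whatever the population size and transition rates, death–birth updating requires $b/c>(27/29-o(1))k$. It requires $b/c>(1-o(1))k$ if each network either has no random-walk eigenvalue below $-1/2$ or has $o(k)$ common neighbors per pair of nodes. Both static rules can nevertheless be broken, and two networks suffice. When the networks share a transitive symmetry group, the lowest attainable threshold is $\Theta(k^2/\log k)$ under birth–death updating and, subject to the eigenvalue condition, $k-\Theta(\log k)$ under death–birth updating. The mechanism is a heat engine, in which local diversity plays the part of temperature. Finally, for expanders of large degree with little neighborhood overlap, we obtain the death–birth rule $b/c>k/\varphi$, where $\varphi$ measures the persistence of ties. This rule shows why temporal burstiness helps cooperation on such networks.

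## 1 Introduction

Two results summarize what a static regular network does for cooperation under weak selection. Under death–birth updating, cooperation is favored in a large population when $b/c>k$. Under birth–death updating, it is not favored for any $b/c$ [1–4]. The second result is a version of Taylor's observation that competition among relatives can cancel the benefit of helping them [5]. Neither result depends on how the edges are arranged.

It is natural to expect that moving the edges, without regard to strategies, only disperses cooperators. Simulations of random rewiring support this expectation [6]. Su, McAvoy and Plotkin [7] showed that it can fail. They derived the selection condition for any Markov chain of networks, and they found networks with dense and sparse communities that favor cooperation in alternation, although neither does so alone. For random networks without communities, they observed that switching is harmful and that bursty timing reduces the harm. Other studies have examined empirical and synthetic sequences of snapshots [8, 9], and the ordering of interactions over a fixed replacement network [10]. The idea that a life cycle with alternating phases might relieve competition among relatives goes back at least to Wilson, Pollock and Dugatkin [11].

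These studies evaluate particular transition patterns or families of them. They do not say what the best pattern could achieve, or what distinguishes helpful switching from harmful switching. The difficulty is that a pattern may involve any number of networks and timescales, and the coalescence times in the selection condition depend on all of them.

Here we address both questions for connected regular networks of a common degree, the setting of the classical rules. We prove a lower bound on the critical ratio that is uniform over population sizes and transition patterns. Unless the networks contain dense, nearly bipartite parts, this bound agrees with $b/c>k$ to leading order in $k$. For networks with a common transitive symmetry, we find the exact order of the best improvement, and we show that even birth–death updating can favor cooperation. The proofs rest on entropy inequalities for the matrix of correlations between individuals, and they do not require solving for coalescence times.

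## 2 Results

### 2.1 Model overview

The population has $N$ individuals. Its structure follows an irreducible continuous-time Markov chain $\beta_t$ on a finite set of states, with generator $Q$ and stationary distribution $\upsilon$. Each state $\beta$ carries a **connected, unweighted, $k$-regular network without self-loops**, where $k\ge2$ is the same for all states. We write $P=(p_{vj})$ for the adjacency matrix of the current network divided by $k$. Different states may carry the same network, so hidden states and bursty durations are allowed.

Let $x_v=1$ if $v$ cooperates and $x_v=0$ otherwise. A cooperator pays $c>0$ for each neighbor, who receives $b>0$. The payoff vector is $u=k(bP-cI)x$, and the fecundity of $v$ is $1+\delta u_v$. Updates occur at total rate $N$, so time is measured in generations. We consider two update rules.

- **Death–birth (dB).** A uniformly chosen individual copies a neighbor, selected in proportion to fecundity.
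- **Birth–death (Bd).** An individual is selected from the whole population in proportion to fecundity, and is copied by a uniformly chosen neighbor.

Observed at its update times, this process belongs to the framework of [7], with network transition matrix $(I-Q/N)^{-1}$. Every irreducible two-network chain whose two switching probabilities sum to less than one has this form.

A mutant appears at a uniformly chosen node, with $\beta_0$ drawn from $\upsilon$. Let $\rho_C$ and $\rho_D$ be the fixation probabilities of a cooperator and a defector. Cooperation is *favored* if $\rho_C-\rho_D$ has a positive derivative at $\delta=0$. The critical ratio $(b/c)^*$ is the infimum of the ratios at which this happens, and it is infinite if there are none. On a static network [2–4],

$$
(b/c)^*_{\rm dB}=\frac{N-2}{N/k-2}\quad(N>2k),\qquad (b/c)^*_{\rm Bd}=\infty, \tag{1}
$$

and the first ratio is also infinite when $N\le 2k$.

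Throughout, $K$ denotes a positive absolute constant whose value may change from line to line. In particular, it never depends on $k$, $N$, the networks or $Q$.

### 2.2 Selection condition

The effect of a dynamic network is captured by two numbers, $r_1$ and $r_2$, defined in Methods. Cooperation is favored precisely when

$$
\begin{aligned}
b\,(Nr_1-1)&>c\,(N-1) &&\text{under Bd},\\
b\,(Nr_2-2)&>c\,(N+Nr_1-2) &&\text{under dB}.
\end{aligned} \tag{2}
$$

A static network has $r_1=0$ and $r_2=1/k$, which gives Equation 1. Our task is to find how much larger these numbers can be.

### 2.3 A limit for all transition patterns

For a network, let $\Delta$ be the largest number of common neighbors of two distinct nodes. Assign to the network the value $0$ if no eigenvalue of $P$ is below $-1/2$, and the value $\min\{2/27,\Delta/k\}$ otherwise. Let $\eta$ be the largest of these values over all states. Thus $\eta\le2/27$ always, and $\eta$ is small unless some network has both a strongly negative eigenvalue and heavily overlapping neighborhoods.

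**Theorem 1.** *Let $\xi=(\log k/k)^{1/8}$. Every dynamic network of Section 2.1 satisfies*

$$
(b/c)^*_{\rm dB}\ \ge\ \frac{1-K\xi}{1+\eta}\,k,\qquad (b/c)^*_{\rm Bd}\ \ge\ \frac{k}{K\xi}. \tag{3}
$$

*In particular, as $k\to\infty$, the dB threshold is at least $(27/29-o(1))k$. It is at least $(1-o(1))k$ whenever $\eta\to0$.*

The theorem assumes no symmetry, expansion or separation of timescales. The networks may have communities of any size, and the transition chain need not be reversible. When $\eta\to0$, large static networks attain the dB bound to leading order.

### 2.4 The best improvement on homogeneous networks

Call a dynamic network *homogeneous* if a single group of permutations acts transitively on the individuals and preserves every one of its networks. This is the dynamic counterpart of the homogeneous populations of kin selection theory.

**Theorem 2.** *(i) Every homogeneous dynamic network satisfies*

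$$
(b/c)^*_{\rm dB}\ge\frac{k}{1+\eta}-K\log k,\qquad (b/c)^*_{\rm Bd}\ge\frac{k^2}{K\log k}.
$$

*(ii) For every sufficiently large $k$ and every integer $1\le R\le(\log k)/10$, there are arbitrarily large homogeneous dynamic networks with $2R$ states and $\eta=0$ such that*

$$
(b/c)^*_{\rm dB}\le k-R/K,\qquad (b/c)^*_{\rm Bd}\le Kk^2/R.
$$

*Hence the infimum of the Bd threshold over homogeneous dynamic networks of degree $k$ is $\Theta(k^2/\log k)$. Among those with $\eta=0$, the infimum of the dB threshold is $k-\Theta(\log k)$.*

For $R=1$, the example consists of two networks with equal mean durations. Each network alone needs $b/c>k$ under dB and never favors cooperation under Bd. Their alternation overturns both statements. The rescue effect of [7] therefore occurs even when all individuals are equivalent and nobody's degree ever changes.

### 2.5 How switching can facilitate cooperation

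Call an edge *discordant* if it joins a cooperator to a defector. We show in Methods that $Nk\,r_1$ is the expected net number of discordant edges removed by network transitions during neutral drift. It may seem that transitions which ignore strategies cannot make this number positive. Whether they can depends on the quantity

$$
T_v^\beta=\frac1N+\frac1{\upsilon(\beta)}\int_0^\infty \mathbb P\big(\beta_t=\beta,\ v\text{ differs from a random neighbor at time }t\big)\,dt, \tag{4}
$$

computed under neutral drift. We call it the *temperature* of $v$ in state $\beta$. It is a dynamic version of the remeeting time of [4], and it differs from the replacement rate that is also called temperature in evolutionary graph theory. Its mean is one when $v$ is uniform and $\beta$ has law $\upsilon$. The next result is exact for all $k$ and $N$.

**Theorem 3.** *(i) Every dynamic network of Section 2.1 satisfies $r_1\le\operatorname{Var}\big(\sqrt T\big)$. Thus Bd updating can favor cooperation only if this variance exceeds $1/N$.*

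*(ii) Suppose that $T$ is constant and that no network has an eigenvalue below $-(1-1/k)/2$. Then the dB threshold is at least its static value.*

The analogy is with a heat engine, which cannot deliver work at a single temperature. Indeed, correlations between individuals obey the same equation as those of Brownian particles in a changing harmonic trap, a standard model of such an engine [12]. One difference is that a population sets its own temperature.

The examples in Theorem 2 exploit this mechanism. They consist of groups, each made of two nearly complete halves. The halves are drawn apart when contact between groups has made diversity high. They are brought closer when diversity is low. The first move removes more discordant edges than the second creates.

Theorem 3 also applies to random motion, which Krieger, McAvoy and Nowak studied under constant selection [13].

**Corollary 1.** *Let a group $\Gamma$ of automorphisms act transitively on a fixed connected network. At the times of a Poisson process, rearrange the individuals by independent random permutations of the nodes, whose common law is invariant under conjugation by $\Gamma$. Then Bd updating never favors cooperation. If the network satisfies the eigenvalue condition of Theorem 3(ii), the motion does not lower the dB threshold either.*

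Examples include swaps of neighbors, swaps of distant individuals, and shifts of a random row of a torus.

### 2.6 Persistence of ties and temporal burstiness

For networks without community structure, the loss caused by switching can be computed. Let $\varphi$ be the expected fraction of the edges present at time $0$ that are also present at an independent exponential time of mean $1/2$.

**Theorem 4.** *Suppose that every network has second-largest eigenvalue at most $1/2$. Suppose also that, for all individuals $v\ne w$ and all states $\beta,\beta'$, the neighborhood of $v$ in $\beta$ and that of $w$ in $\beta'$ share at most $\Delta_*$ nodes. Then*

$$
\left|\frac{k}{(b/c)^*_{\rm dB}}-\varphi\right|\le K\left(\sqrt{\frac{\log k}{k}}+\frac{\Delta_*\log k}{k}\right). \tag{5}
$$

When the right-hand side is small relative to $\varphi$, the condition for cooperation is $b/c>k/\varphi$. This resembles the overlap rule for distinct static interaction and replacement networks [14], with the overlap now taken across time. Ties that are broken at rate $\nu$ and never restored give $\varphi=2/(2+\nu)$. The same factor appears in the large-degree expansion of the neutral voter model with random rewiring [15].

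Suppose that two edge-disjoint networks alternate, with independent durations distributed as $D$ and generated by hidden states if necessary. Put $t=\mathbb E D$ and $w=\mathbb E e^{-2D}$. The probability of at least $j\ge1$ switches before the exponential time is $(1-w)w^{j-1}/(2t)$. Since $\varphi$ is the probability of an even number of switches,

$$
\varphi=1-\frac{1-w}{2t(1+w)}. \tag{6}
$$

A mean-preserving spread of $D$ increases $w$, and hence $\varphi$. Burstiness therefore lowers the leading-order threshold in the regime of Theorem 4. For the protocol in Figure 6d of [7], $\varphi$ rises from $3/4$ to $7/8$, which lowers the threshold by one seventh. A reduction of about 20% was found there on small networks, which lie outside our asymptotic regime.

## 3 Discussion

On connected regular networks, exogenous switching can help cooperation, but only within narrow limits. At large degree and small $\eta$, no transition pattern improves on $b/c>k$ to leading order. Switching can, however, be harmful to leading order, by the factor $1/\varphi$ on expanders. This supports the emphasis in [7] on the exchange of dense and sparse regions. When $N\gg k\gg1$, gains of the size reported there cannot come from rearranging connected communities at a fixed common degree.

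Under birth–death updating the change is qualitative. The static cancellation between cooperation and competition survives as an inequality when the temperature is constant. It can fail when diversity and structure vary together.

These results have several limitations. They concern weak selection and exactly regular networks. The error $\xi$ in Theorem 1 decays slowly, and the gain in Theorem 2(ii) has a small constant, so neither gives useful numerical estimates at small degree. We do not know whether $\eta$ can be removed from the bounds. Nor have we determined the order of the best improvement without homogeneity.

## 4 Methods

### 4.1 Analysis of weak selection

The first-order expansion below is standard [3, 7, 16]. We express it in a form suited to matrix inequalities. Write $L=I-P$, $J=\mathbf 1\mathbf 1^{\mathsf T}/N$ and $\Pi=I-J$, and let $e_v$ be the coordinate vectors.

**Neutral correlations.** Condition on the entire path of networks. At $\delta=0$, under either rule, $v$ copies $j$ at rate $p_{vj}$. Start from a uniformly placed cooperator, and let $X(t)$ be $N$ times the conditional expectation of $xx^{\mathsf T}$. Then $X(0)=I$ and

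$$
\dot X=-LX-XL+2\Theta,\qquad \theta_v=\tfrac12\sum_jp_{vj}\langle e_v-e_j,X(e_v-e_j)\rangle, \tag{7}
$$

where $\Theta=\operatorname{diag}(\theta_v)$. We have $\operatorname{tr}\Theta=\operatorname{tr}LX$ and $\operatorname{tr}X=N$. The neutral fixation probability is $1/N$, so $X(t)\to NJ$. Summing all entries of Equation 7 gives $2\int_0^\infty\operatorname{tr}\Theta\,dt=N^2-N$.

Let $U(t,s)$ solve $\partial_tU=-L(t)U$ with $U(s,s)=I$. This matrix is doubly stochastic and converges exponentially to $J$. Let $\mu$ be the measure on pairs $(v,s)$ with a unit atom at each $(v,0)$ and density $2\theta_v(s)$ for $s>0$. Its total mass is $N^2$, and

$$
X(t)=\int_{s\le t}ff^{\mathsf T}\,d\mu(v,s),\qquad f=U(t,s)e_v. \tag{8}
$$

In particular, $X$ and $\Theta$ are positive definite.

**The selection condition.** The frequency of cooperators has drift $(\delta/N)\langle u,Lx\rangle+O(\delta^2)$ under Bd, and $(\delta/N)\langle u,(I-P^2)x\rangle+O(\delta^2)$ under dB. Integrating until absorption gives

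$$
\frac{d\rho_C}{d\delta}\Big|_{\delta=0}=\frac{k}{N^2}\,\mathbb E\int_0^\infty\operatorname{tr}\big[XL\,\sigma(P)\big]dt, \tag{9}
$$

where $\sigma(\lambda)=b\lambda-c$ under Bd and $\sigma(\lambda)=(1+\lambda)(b\lambda-c)$ under dB. The first-order drift is unchanged by $x\mapsto\mathbf 1-x$, so the derivative of $\rho_D$ is the negative of this expression.

For a polynomial $\psi$, define

$$
V(s)=\psi(1)J+\int_s^\infty2\,U(t,s)^{\mathsf T}L(t)\psi(P(t))\,U(t,s)\,dt. \tag{10}
$$

For $\psi\equiv1$ this equals $I$. It follows that, in general, the spectrum of $V$ lies in $\psi([-1,1])$. On a static network, $V=\psi(P)$. Take $\psi_1(\lambda)=\lambda$ and $\psi_2(\lambda)=\lambda+\lambda^2$, with corresponding matrices $V^{(1)}$ and $V^{(2)}$, and set

$$
r_i=\frac1{N^2}\,\mathbb E\int V^{(i)}_{vv}(s)\,d\mu(v,s). \tag{11}
$$

By Equation 8, $\int2\operatorname{tr}[XL\psi(P)]\,dt=\int V_{vv}\,d\mu-N\psi(1)$. Substitution in Equation 9 gives Equation 2.

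Between transitions, $\frac d{dt}\operatorname{tr}LX=2\operatorname{tr}XLP$. Since $\operatorname{tr}LX$ starts at $N$ and tends to $0$, its expected total decrease at transitions is $N^2r_1$. The number of discordant edges is $k\langle x,Lx\rangle$, which gives the interpretation in Section 2.5.

**Averaging over network paths.** Define positive definite operators on $\mathbf 1^\perp$ by

$$
Z^\beta=\frac{2}{N\upsilon(\beta)}\int_0^\infty\mathbb E[\Pi X\Pi;\ \beta_t=\beta]\,dt.
$$

Let $\tilde q$ be the rates of the time-reversed network chain, and regard $T^\beta$ as a diagonal matrix. Note that $N\upsilon(\beta)T_v^\beta$ is the expected mass that $\mu$ gives to $v$ while the state is $\beta$. Integrating the forward equation for $\mathbb E[\Pi X\Pi;\beta_t=\beta]$ gives

$$
L^\beta Z^\beta+Z^\beta L^\beta-2\Pi T^\beta\Pi=\sum_{\beta'\ne\beta}\tilde q_{\beta\beta'}(Z^{\beta'}-Z^\beta). \tag{12}
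$$

Writing $\mathbb E_\upsilon$ for the average over states, we also have

$$
\mathbb E_\upsilon\operatorname{tr}ZL=N-1,\qquad \mathbb E_\upsilon\operatorname{tr}[ZL\psi_i(P)]=Nr_i-\psi_i(1). \tag{13}
$$

The Supplementary Information proves Theorems 1, 2(i), 3 and 4 from these identities. For Theorem 1 there are two main steps. An entropy inequality for $X$ shows that $\mu$ varies slowly in space and time. A second inequality, for $V$, bounds the average of $V_{vv}$ against slowly varying weights.

### 4.2 Specific examples

Here we prove Theorem 2(ii). All limits are taken as $k\to\infty$, uniformly in $R$.

**The networks.** Individuals are the elements of $\mathbb Z_{k+1}\times\mathbb Z_2\times\mathbb Z_q$, where $q\ge k^2$. There are $q$ groups of size $M=2(k+1)$. For even $d$ and $e\in\{1,2\}$, let $G(d,e)$ be the Cayley graph with generators

- $(h,0,0)$ for $h\notin\{0,\pm1,\dots,\pm(d/2+e)\}$;
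- $(h,1,0)$ for $h\in\{\pm1,\dots,\pm d/2\}$;
- $\pm(h,0,1)$ for $0\le h<e$.

Put $d_j=2\lfloor k^{1/4}(3/2)^{R-j}\rfloor$ for $0\le j\le R$. These numbers lie in $[k^{1/4},k^{1/3}]$, and the corresponding graphs are connected and $k$-regular. The chain moves cyclically through

$$
\underbrace{G(d_0,2),G(d_1,2),\dots,G(d_{R-1},2)}_{\text{hot stages}},\quad
\underbrace{G(d_R,1),G(d_{R-1},1),\dots,G(d_1,1)}_{\text{cold stages}}.
$$

The first hot stage $H$ and the first cold stage $C$ have mean duration $\tau k$, where $\tau=4000$. All other stages have mean duration $k^{7/8}$. We write $t_j$ for the mean duration of stage $j$.

All matrices are diagonal in the characters of the group. With $\ell=1-\lambda$ denoting an eigenvalue of $L$, the nonconstant characters fall into three classes.

- *Bulk modes* are nontrivial on $\mathbb Z_{k+1}$ and have $\lambda=O(k^{-2/3})$.
- The $q$ *splitting modes* are trivial on $\mathbb Z_{k+1}$ and nontrivial on $\mathbb Z_2$. They have $\ell=(1+o(1))\,2d/k$.
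- The $q-1$ *group modes* have $\ell=eg$, where $g=2(1-\cos\alpha)/k$ and $\alpha$ is a nonzero multiple of $2\pi/q$.

In particular, $\eta=0$. By symmetry, the temperature in stage $j$ is a scalar $T_j$. For each mode, Equation 12 becomes

$$
z_j-z_{j-1}=2t_j(T_j-\ell_jz_j). \tag{14}
$$

**The temperatures.** Let $T_*=\max_jT_j\ge1$. By Equation 14, $z_j$ is a convex combination of $T_j/\ell_j$ and $z_{j-1}$, with weight $1/(1+2t_j\ell_j)$ on the latter. Hence $\max_jz_j\le T_*/\min_j\ell_j$. It follows that

- $z_j=T_j+O(T_*k^{-2/3})$ for bulk modes;
- $z_j=(T_j+O(T_*k^{-1/8}))/\ell_j$ for splitting modes;
- $|z_j-z_{j-1}|\le4t_jT_*$ for group modes.

For group modes, therefore, $z_j=z_H+o(kT_*)$ in every hot stage and $z_j=z_C+o(kT_*)$ in every cold stage.

The definitions give $NT_j=1+\operatorname{tr}L_jZ_j$. Summing Equation 14 over the modes yields $\operatorname{tr}Z_j-\operatorname{tr}Z_{j-1}=2t_j(1-T_j)$, so $\operatorname{tr}Z_j/N$ varies by only $o(T_*)$ around the cycle. Let a bar denote $1/q$ times the sum over group modes. Then

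$$
T_j+\bar z_j/M\quad\text{is independent of }j\text{, up to }o(T_*). \tag{15}
$$

Thus all hot stages have temperature $T_H+o(T_*)$, and all cold stages have temperature $T_C+o(T_*)$. Stages $H$ and $C$ each occupy a fraction $1/2-o(1)$ of the time, and the mean temperature is one. Consequently $T_*=O(1)$ and $T_H+T_C=2+o(1)$.

For a group mode put $y=z_C-z_H$. Equation 14 in stages $H$ and $C$ reads

$$
-y=2\tau k(T_H-2gz_H)+o(k),\qquad y=2\tau k(T_C-gz_C)+o(k).
$$

Subtracting the first equation from twice the second gives

$$
y=\frac{2\tau k\,(2T_C-T_H)+o(k)}{3+4\tau kg}. \tag{16}
$$

The average of $1/(3+8\tau(1-\cos\alpha))$ over the circle is $(9+48\tau)^{-1/2}$. Equation 15 now gives

$$
T_H-T_C=\frac{\tau}{\sqrt{9+48\tau}}\,(2T_C-T_H)+o(1).
$$

With $\tau=4000$, we obtain $T_H\to1.310\ldots$ and $T_C\to0.689\ldots$

**The gain.** Fix $\psi=\psi_i$. Insert Equation 14 into Equation 13 and sum by parts around the cycle. Since $\operatorname{tr}\psi(P_j)$ does not depend on $j$,

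$$
r_i-\frac{i-1}{k}=\frac1{2N\sum_jt_j}\sum_{\rm modes}\sum_j(z_j-T_j)\big(\psi(\lambda_{j+1})-\psi(\lambda_j)\big). \tag{17}
$$

A bulk mode contributes $O(Rk^{-4/3})$ to the double sum, so all bulk modes together contribute $o(Rq)$.

For a splitting mode, the $j$th term is $\psi'(1)T_j(1-\ell_{j+1}/\ell_j)+o(1)$. The ratio $\ell_{j+1}/\ell_j$ tends to $2/3$ on leaving a hot stage and to $3/2$ on leaving a cold one. The mode contributes $\psi'(1)R\,(T_H/3-T_C/2+o(1))$, which is at least $0.09\,\psi'(1)R$.

A group mode changes eigenvalue at only two transitions. Together they contribute $-\psi'(1)gy+o(1)$. By Equation 16, $gy\le(2T_C-T_H)/2+o(1)$, so this contribution is at least $-0.04\,\psi'(1)$.

The double sum is therefore at least $0.04Rq$ for large $k$. Since $N=Mq$ and $\sum_jt_j=O(k)$,

$$
r_1\ge\frac{R}{Kk^2},\qquad r_2\ge\frac1k+\frac{R}{Kk^2}.
$$

We also have $N\ge2k^3$ and, by Equation S9 below, $r_1\le K\log k/k^2$. Equation 2 gives both bounds in Theorem 2(ii). ∎

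# Supplementary Information

We use two standard trace inequalities [17]. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ for symmetric $A$ and $B$. Klein's inequality states that if $\sum_lf_l(x)g_l(y)\ge0$ for all eigenvalues $x$ of $A$ and $y$ of $B$, then $\sum_l\operatorname{tr}f_l(A)g_l(B)\ge0$.

In Sections SI.1–SI.4 the path of networks is fixed, and all bounds are uniform over paths. The polynomial $\psi$ is $\psi_1$ or $\psi_2$. Unmarked time integrals extend to infinity.

## SI.1 The effect of a single source

Fix $(v,s)$, put $a=t-s$, and write $f=U(t,s)e_v=e^{-a}e_v+g$. Then $\dot g=-Lg+e^{-a}Pe_v$, with $g=0$ at time $s$. Since $U$ is stochastic and the entries of $P$ are at most $1/k$,

$$
0\le g\le\frac{1-e^{-a}}k,\qquad \int_s^\infty2\langle g,Lg\rangle\,dt\le\int_s^\infty2e^{-a}(Pg)_v\,dt\le\frac1k. \tag{S1}
$$

The second statement follows by integrating the derivative of $\|g\|^2$.

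**Lemma 1.** *Each of the following quantities is at most $K/k$:*

$$
|V_{vv}(s)|,\qquad\|V(s)e_v\|^2,\qquad\int_s^\infty\big|\langle f,Lf\rangle-e^{-2a}\big|\,dt,\qquad\int_s^\infty\|Lf-e^{-a}e_v\|^2dt.
$$

*Proof.* The matrix $L\psi(P)$ is $P-P^2$ or $P-P^3$. Its entries have absolute value at most $1/k$, and its rows have $\ell^1$ norm at most $2$. Therefore

$$
|\langle f,L\psi(P)f\rangle|\le e^{-2a}/k+4e^{-a}/k+2\langle g,Lg\rangle.
$$

Together with Equation S1 and $N>k$, this gives the first bound.

For any unit vector $y$ we have $\int2\langle Uy,LUy\rangle\,dt\le1$. Applying Cauchy–Schwarz in Equation 10 gives

$$
\|Ve_v\|\le\frac2{\sqrt N}+\Big(\int_s^\infty2\langle f,L\psi(P)^2f\rangle\,dt\Big)^{1/2}.
$$

Now $(1-\lambda)\psi(\lambda)^2\le8\lambda^2$ on $[-1,1]$, and $(P^2)_{vv}=1/k$. So $\langle f,L\psi(P)^2f\rangle\le16e^{-2a}/k+8\langle g,Lg\rangle$, which gives the second bound.

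The last two bounds follow from Equation S1, the inequality $\|Lg\|^2\le2\langle g,Lg\rangle$, and the identities

$$
\langle f,Lf\rangle-e^{-2a}=2e^{-a}(Lg)_v+\langle g,Lg\rangle,\qquad Lf-e^{-a}e_v=Lg-e^{-a}Pe_v.\qquad∎
$$

## SI.2 Local diversity varies slowly

Define a smoothed version of $\theta_v$ by $\dot n_v=2(\theta_v-n_v)$ and $n_v(0)=1$. Equivalently,

$$
n_v(t)=\int_{s\le t}e^{-2(t-s)}\,\mathbf 1_{w=v}\,d\mu(w,s),
$$

so that $\int\sum_vn_v\,dt=N^2/2$. Put $\zeta=\sqrt{\log k/k}$.

**Lemma 2.** *We have*

$$
\int\sum_v|\theta_v-n_v|\,dt\le K\zeta N^2,\qquad\int\sum_{v,j}p_{vj}|n_v-n_j|\,dt\le K\zeta N^2. \tag{S2}
$$

*On a homogeneous dynamic network, $n_v$ does not depend on $v$, and the first integral is at most $KN^2/k$.*

*Proof.* In the homogeneous case, $\theta_v=\operatorname{tr}(LX)/N$. The claim then follows from Equation 8 and the third bound of Lemma 1. For the general case, let

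$$
H_v=\tfrac12\sum_jp_{vj}\big\|(X^{1/2}-\sqrt{\theta_v}\,I)(e_v-e_j)\big\|^2.
$$

We first prove that

$$
\int\sum_vH_v\,dt\le K\zeta^2N^2. \tag{S3}
$$

*Step 1: entropy balance.* For $z,\theta>0$ we have $(\sqrt z-\sqrt\theta)^2\le z\log(z/\theta)-z+\theta$. Apply this to the eigenvalues of $X$, with $\theta=\theta_v$, and sum over $v$. Using Equation 7, we obtain

$$
\begin{aligned}
\sum_vH_v&\le\operatorname{tr}(LX\log X)-\operatorname{tr}(\Theta\log\Theta)\\
&=-\tfrac12\frac d{dt}\operatorname{tr}(X\log X)+\operatorname{tr}\big[\Theta(\log X-\log\Theta)\big].
\end{aligned}
$$

The function $\operatorname{tr}(X\log X)$ starts at zero and remains nonnegative, because $\operatorname{tr}X=N$. The first term therefore has a nonpositive integral.

For the second term, put $W=L+(1+t)^{-2}J$, which is positive definite. Klein's inequality gives $\operatorname{tr}[\Theta(B-\log\Theta)]\le\operatorname{tr}e^B-\operatorname{tr}\Theta$ for symmetric $B$. Take $B=\log X+\log W$ and apply Golden–Thompson, as in the variational formula for relative entropy [18]. Since $\operatorname{tr}LX=\operatorname{tr}\Theta$ and $\operatorname{tr}JX\le N$,

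$$
\operatorname{tr}\big[\Theta(\log X-\log\Theta)\big]\le\frac N{(1+t)^2}-\sum_v\theta_v(\log W)_{vv}. \tag{S4}
$$

*Step 2: the logarithm of the Laplacian.* Let $\nu_v$ be the spectral measure of $L$ at $e_v$, with its atom at zero removed. On any connected, unweighted regular graph, $\nu_v((0,x])\le14\sqrt x$ [19, Theorem 1.3]. For $\ell=1-\lambda\in(0,2]$,

$$
-\log\ell\le\lambda+K\lambda^2\log k+\max\{0,\log(k^{-2}/\ell)\}.
$$

The integrals of the three terms against $\nu_v$ are at most $0$, $K\log k/k$ and $\int_0^{k^{-2}}14x^{-1/2}dx=28/k$, respectively. Hence

$$
-(\log W)_{vv}\le K\zeta^2+\frac2N\log(1+t).
$$

To integrate the last term, let $h=\operatorname{tr}X\Pi$. Then $h(0)=N-1$ and $\dot h=-2\operatorname{tr}\Theta/N$. Averaging the bound on $\nu_v$ over $v$ shows that the spectral gap is at least $(14N)^{-2}$. Thus $\operatorname{tr}\Theta\ge h/(14N)^2$, and the probability density $2\operatorname{tr}\Theta/(N^2-N)$ on $[0,\infty)$ has mean at most $KN^3$. By Jensen's inequality,

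$$
\int\operatorname{tr}\Theta\,\log(1+t)\,dt\le KN^2\log N.
$$

The right-hand side of Equation S4 consequently has integral at most $N+K\zeta^2N^2+KN\log N$. Since $N>k$, this proves Equation S3.

*Step 3: variation in space.* The vector $e_v-e_j$ occurs in both $H_v$ and $H_j$. The triangle inequality therefore gives

$$
\sum_{v,j}p_{vj}\big(\sqrt{\theta_v}-\sqrt{\theta_j}\big)^2\le4\sum_vH_v. \tag{S5}
$$

*Step 4: variation in time.* We have $Le_v=\sum_jp_{vj}(e_v-e_j)$ and $\|Le_v\|^2=1+1/k$. By convexity,

$$
\Big|\,\|X^{1/2}Le_v\|-\sqrt{\theta_v}\,\Big|\le\sqrt{2H_v}+\sqrt{\theta_v}/k.
$$

By Equation 8, $\|X^{1/2}Le_v\|$ is the $L^2(\mu)$ norm of the function $(w,s)\mapsto(LU(t,s)e_w)_v$ on $s\le t$. Likewise, $\sqrt{n_v}$ is the norm of $(w,s)\mapsto(e^{-(t-s)}e_w)_v$. The fourth bound of Lemma 1 gives

$$
\int\sum_v\big(\|X^{1/2}Le_v\|-\sqrt{n_v}\big)^2dt\le KN^2/k.
$$

It follows that $\int\sum_v(\sqrt{\theta_v}-\sqrt{n_v})^2dt\le K\zeta^2N^2$. Both $\theta$ and $n$ have total integral at most $N^2/2$, so Cauchy–Schwarz gives the first part of Equation S2. In the same way, Equations S3 and S5 give the second part with $\theta$ in place of $n$. The first part lets us replace $\theta$ by $n$. ∎

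## SI.3 A local second law

For a set $A$ of individuals, let $V_A$ and $P_A$ denote principal submatrices, let $L_A=I-P_A$, and put $\partial A=\sum_{v\in A,\,j\notin A}p_{vj}$.

Fix $0<\varepsilon\le1/2$. Invert $\psi_1$ on $[-1,1]$ and $\psi_2$ on $[-1/2,1]$. For $w\in\psi([-1,1])$, define

$$
m(w)=\min\{\psi^{-1}(w),1-\varepsilon\},\qquad\gamma(w)=\frac1{1-m(w)},\qquad\Phi(w)=\int_0^w\gamma.
$$

We have $|m(w)|\le2|w|$ everywhere, $m(w)\le1/2$ for $w\le1/2$, and $\Phi\le3\log(1/\varepsilon)+3$. These facts give

$$
0<\gamma\le\frac1\varepsilon,\qquad|\gamma(w)-1|\le\frac{2|w|}\varepsilon,\qquad|\Phi(w)-w|\le Kw^2\log\frac1\varepsilon. \tag{S6}
$$

The entropy of the set $A$ is $F_A=\operatorname{tr}\Phi(V_A)$. Put $s_1=0$ and $s_2=1+\eta$.

**Proposition 1.** *For $\psi=\psi_i$, every set $A$ and almost every time,*

$$
\operatorname{tr}V_A\le\frac{(s_i+12\varepsilon)|A|}k+\frac12\dot F_A+\frac{K}{\varepsilon k}\sqrt{|A|\,\partial A}. \tag{S7}
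$$

*Proof.* Let $\omega(\lambda)=0$ if $i=1$, and $\omega(\lambda)=\frac4{27}\max\{0,-1-2\lambda\}^3$ if $i=2$. We claim that, for $\lambda\in[-1,1]$ and $m=m(w)$,

$$
\big(w-\psi(\lambda)\big)\big(1-\gamma(w)(1-\lambda)\big)=\frac{(w-\psi(\lambda))(\lambda-m)}{1-m}\le12\varepsilon\lambda^2+\omega(\lambda). \tag{S8}
$$

Suppose first that $w=\psi(m)$. For $i=1$ the fraction is $-(\lambda-m)^2/(1-m)\le0$. For $i=2$ it is $(m-\lambda)^2(-1-\lambda-m)/(1-m)$. This is positive only if $-1/2\le m<-1-\lambda$. In that case $1-m\ge1$, and the positive numbers $m-\lambda$ and $-1-\lambda-m$ have sum $-1-2\lambda$. The inequality of arithmetic and geometric means bounds the fraction by $\omega(\lambda)$.

Suppose instead that $w>\psi(m)$, so that $m=1-\varepsilon$. For $\lambda\le m$ the fraction is nonpositive. For $\lambda>m$ it is at most $\psi(1)-\psi(1-\varepsilon)\le3\varepsilon\le12\varepsilon\lambda^2$. This proves Equation S8.

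Differentiating Equation 10 gives $\dot V=LV+VL-2L\psi(P)$. Write its restriction to $A$ as

$$
\dot V_A=L_AV_A+V_AL_A-2L_A\psi(P_A)+E.
$$

Let $B$ be the complement of $A$. The error $E$ consists of $-P_{AB}V_{BA}$, its transpose, and twice one of the matrices

$$
(P^2)_A-P_A^2=P_{AB}P_{BA},\qquad(P^3)_A-P_A^3=P_AP_{AB}P_{BA}+P_{AB}(P^2)_{BA}.
$$

The squared Frobenius norm of $P_{AB}$ is $\partial A/k$. Those of $P_{BA}$, $(P^2)_{BA}$ and $V_{BA}$ are at most $K|A|/k$, the last by Lemma 1. The trace norm of $E$ is therefore at most $(K/k)\sqrt{|A|\,\partial A}$.

Since $\dot F_A=\operatorname{tr}[\gamma(V_A)\dot V_A]$, Klein's inequality applied to Equation S8 gives

$$
\operatorname{tr}V_A-\operatorname{tr}\psi(P_A)-\tfrac12\dot F_A+\tfrac12\operatorname{tr}[\gamma(V_A)E]\le12\varepsilon\operatorname{tr}P_A^2+\operatorname{tr}\omega(P_A).
$$

We have $\operatorname{tr}P_A=0$ and $\operatorname{tr}P_A^2\le|A|/k$. It remains to show, for $i=2$, that $\operatorname{tr}\omega(P_A)\le\eta|A|/k$. This follows from three observations.

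- If $P$ has no eigenvalue below $-1/2$, then neither does $P_A$, and the trace is zero.
- We have $\omega(\lambda)\le\frac4{27}|\lambda|^3$, and $\omega$ vanishes for $\lambda\ge0$. Since $\operatorname{tr}P_A^3\ge0$, the negative eigenvalues account for at most half of $\sum|\lambda|^3\le|A|/k$. The trace is thus at most $\frac2{27}|A|/k$.
- We also have $\omega(\lambda)\le\frac4{27}\lambda^4$, because $2|\lambda|-1\le\lambda^2$. Moreover, $\operatorname{tr}P_A^4\le\sum_{v\in A}(P^4)_{vv}\le(1+\Delta)|A|/k^2$. As $\Delta\ge1$, the trace is at most $\Delta|A|/k^2$. ∎

We also need to control the entropy when the set changes.

**Lemma 3.** *For every set $A$ and every $v\notin A$,*

$$
|F_A|\le\frac{K|A|\log(1/\varepsilon)}k,\qquad|F_{A\cup\{v\}}-F_A|\le\frac K{\varepsilon k}.
$$

*Proof.* The first bound follows from Equation S6 and Lemma 1.

For the second, extend $V_A$ by a zero row and column to a matrix $M_0$. This does not change its entropy, since $\Phi(0)=0$. Write $V_{A\cup\{v\}}=M_0+e_vy^{\mathsf T}+ye_v^{\mathsf T}$, where $\|y\|\le\|Ve_v\|$. For $0\le r\le1$, let $M_r=M_0+r(e_vy^{\mathsf T}+ye_v^{\mathsf T})$. Then

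$$
\frac d{dr}\operatorname{tr}\Phi(M_r)=V_{vv}+2\langle y,(\gamma(M_r)-I)e_v\rangle.
$$

By Equation S6, $\|(\gamma(M_r)-I)e_v\|\le2\|M_re_v\|/\varepsilon\le2\|Ve_v\|/\varepsilon$. Lemma 1 completes the proof. ∎

## SI.4 Bounds on the critical ratio

*Proof of Theorem 1.* Apply Proposition 1 to the level sets $A(y,t)=\{v:n_v(t)>y\}$, and integrate over $y>0$ and $t>0$. The left-hand side becomes $\int\sum_vn_vV_{vv}\,dt$. On the right-hand side,

$$
\iint|A|\,dy\,dt=\frac{N^2}2,\qquad\iint\partial A\,dy\,dt=\frac12\int\sum_{v,j}p_{vj}|n_v-n_j|\,dt\le K\zeta N^2.
$$

By Cauchy–Schwarz, the boundary term contributes at most $K\sqrt\zeta\,N^2/(\varepsilon k)$.

For the entropy term, define $\mathcal F(t,z)=\int_0^\infty F_{\{v:z_v>y\}}(t)\,dy$ for nonnegative vectors $z$. By Lemma 3, this function is $K/(\varepsilon k)$-Lipschitz in $z$ for the $\ell^1$ norm, and it vanishes at $z=0$. The entropy term is one half of $\int(\partial_t\mathcal F)(t,n(t))\,dt$. Since $n(t)\to0$, integration by parts bounds its absolute value by

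$$
\frac K{\varepsilon k}\Big(N+\int\sum_v|\dot n_v|\,dt\Big)\le\frac{K\zeta N^2}{\varepsilon k}.
$$

Here we used $\dot n_v=2(\theta_v-n_v)$ and Lemma 2.

Finally, Lemmas 1 and 2 give

$$
\int V_{vv}\,d\mu=\operatorname{tr}V(0)+2\int\sum_v\theta_vV_{vv}\,dt\le2\int\sum_vn_vV_{vv}\,dt+\frac{K\zeta N^2}k.
$$

Averaging over paths, we obtain $kr_i\le s_i+K(\varepsilon+\sqrt\zeta/\varepsilon)$. The choice $\varepsilon=\min\{\zeta^{1/4},1/2\}$ yields

$$
kr_1\le K\xi,\qquad kr_2\le1+\eta+K\xi.
$$

Lemma 1 also gives $r_1\ge-K/k$. By Equation 2, cooperation requires $br_1>c/2$ under Bd and $br_2>c(1-K/k)$ under dB. Equation 3 follows. ∎

*Proof of Theorem 2(i).* Now $n_v=n$ for all $v$. Apply Proposition 1 to the whole population, for which $\partial A=0$, with $\varepsilon=1/k$. Multiply by $n(t)$ and integrate. By Lemmas 2 and 3,

$$
\Big|\int n\dot F_A\,dt\Big|\le\sup_t|F_A|\,\Big(1+\int|\dot n|\,dt\Big)\le\frac{KN^2\log k}{k^2}.
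$$

Replacing the weights $2n\,dt$ by $\mu$ costs at most $KN^2/k^2$. Therefore

$$
r_i\le\frac{s_i}k+\frac{K\log k}{k^2}, \tag{S9}
$$

and Equation 2 gives the result as before. ∎

## SI.5 Exact inequalities

*Proof of Theorem 3.* Let $G$ be a continuously differentiable convex function on $(0,\infty)$. Klein's inequality gives

$$
\operatorname{tr}[G'(Z^\beta)(Z^{\beta'}-Z^\beta)]\le\operatorname{tr}G(Z^{\beta'})-\operatorname{tr}G(Z^\beta).
$$

Here functions of $Z$ act on $\mathbf 1^\perp$ and are extended by zero on constants. Multiply Equation 12 by $G'(Z^\beta)$, take the trace, and average over $\upsilon$, which is stationary for $\tilde q$. We obtain

$$
\mathbb E_\upsilon\operatorname{tr}[G'(Z)(LZ-T)]\le0. \tag{S10}
$$

(i) Taking $G=-\log$ gives $\mathbb E_\upsilon\operatorname{tr}(Z^{-1}T)\le\operatorname{tr}L=N$. Since the diagonal entries of $L$ equal one,

$$
\sum_v\sqrt{T_v}=\operatorname{tr}\big(LZ^{1/2}\cdot Z^{-1/2}T^{1/2}\big).
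$$

Cauchy–Schwarz now gives $\mathbb E_\upsilon\operatorname{tr}L^2Z\ge N(\mathbb E\sqrt T)^2$. By Equation 13,

$$
Nr_1=N-\mathbb E_\upsilon\operatorname{tr}L^2Z\le N\big(1-(\mathbb E\sqrt T)^2\big)=N\operatorname{Var}\big(\sqrt T\big).
$$

(ii) Here $T=I$. If cooperation is favored at one ratio, it is favored at all larger ratios, and the static threshold exceeds $k$. It therefore suffices to consider $b/c\ge k$. The function $\sigma(\lambda)=(1+\lambda)(b\lambda-c)$ is then increasing for $\lambda\ge-(1-1/k)/2$. Redefine it to be constant below that point, which does not change $\sigma(P)$.

Choose $G'(z)=\sigma(1-1/z)$. Since $\sigma$ is nondecreasing,

$$
\big(\sigma(\lambda)-G'(z)\big)\big((1-\lambda)z-1\big)\le0.
$$

Klein's inequality on $\mathbf 1^\perp$ and Equation S10 give

$$
\mathbb E_\upsilon\operatorname{tr}[ZL\sigma(P)]\le\mathbb E_\upsilon\operatorname{tr}[\Pi\sigma(P)]=b(N/k-2)-c(N-2).
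$$

By Equation 9, the left-hand side is positive exactly when cooperation is favored. The right-hand side is its static value. ∎

*Proof of Corollary 1.* Let $\mathcal H$ be the group generated by the permutations that can occur. The states are the elements $\beta\in\mathcal H$, with individual $v$ at node $\beta(v)$, and $\upsilon$ is uniform.

For $h\in\mathcal H$, the relabeling $(v,\beta)\mapsto(hv,\beta h^{-1})$ preserves the model. Hence $T_v^\beta=T^{\rm id}_{\beta(v)}$. For $g\in\Gamma$, the map $(v,\beta)\mapsto(gv,g\beta g^{-1})$ also preserves the model, so $T_v^{\rm id}$ does not depend on $v$. The temperature is constant, and Theorem 3 applies. ∎

## SI.6 The rule for expanders

*Proof of Theorem 4.* We first show that $\mu$ is nearly independent of the network path. Recall that $h=\operatorname{tr}X\Pi=\int\|\Pi f\|^2d\mu$. The eigenvalue assumption gives $\|\Pi g\|^2\le2\langle g,Lg\rangle$, so Equation S1 implies

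$$
\int_s^\infty\big|\|\Pi f\|^2-e^{-2a}\big|\,dt\le K/k.
$$

With Lemma 1, this yields $\int|h-\operatorname{tr}\Theta|\,dt\le KN^2/k$. Solving $\dot h=-2h/N+2(h-\operatorname{tr}\Theta)/N$ then gives

$$
\int\big|\operatorname{tr}\Theta-Ne^{-2t/N}\big|\,dt\le KN^2/k.
$$

By the spectral gap and Equation S5, the squared distance of the vector $(\sqrt{\theta_v})_v$ from the constant vectors is at most $4\sum_vH_v$. Equation S3 and Cauchy–Schwarz now give

$$
\int\sum_v\big|\theta_v-e^{-2t/N}\big|\,dt\le K\zeta N^2.
$$

The process $V^{(2)}(s)$ is stationary, and its diagonal entries are $O(1/k)$. Consequently

$$
r_2=\frac1N\sum_v\mathbb E\,V^{(2)}_{vv}(0)+O(\zeta/k). \tag{S11}
$$

To evaluate this expectation, expand

$$
f(a)=U(a,0)e_v=e^{-a}\sum_{j\ge0}\ \int_{0<a_1<\dots<a_j<a}P(a_j)\cdots P(a_1)e_v\,da_1\cdots da_j.
$$

This is a mixture of products whose number of factors is Poisson with mean $a$. A product of two of our matrices has off-diagonal entries at most $\Delta_*/k^2$ and diagonal entries at most $1/k$. A product of three or more therefore has all entries at most $2\Delta_*/k^2$. In particular, $1/N\le2\Delta_*/k^2$.

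Since $P_{vv}=0$, collecting the terms with exactly two factors gives

$$
\langle f,(P-P^3)f\rangle=2e^{-2a}\int_0^a\langle P(a)e_v,P(a')e_v\rangle\,da'+O(\Delta_*/k^2).
$$

We use this in Equation 10 for $a\le a_0=3\log k$. The remaining part of the integral has absolute value at most $2\|f(a_0)\|^2$, which is $O(\Delta_*/k^2)$ by the same expansion. Thus

$$
V^{(2)}_{vv}(0)=\iint_{0<a'<a}4e^{-2a}\langle P(a)e_v,P(a')e_v\rangle\,da'\,da+O\Big(\frac{\Delta_*\log k}{k^2}\Big).
$$

Under the density $4e^{-2a}$, the variables $a'$ and $a-a'$ are independent exponentials of mean $1/2$. By stationarity, the expectation of the double integral, averaged over $v$, is $\varphi/k$. Equation S11 gives $kr_2=\varphi+O(\zeta+\Delta_*\log k/k)$. Since $r_1=O(1/k)$ and $k/N=O(\Delta_*/k)$, Equation 2 yields Equation 5. ∎
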